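# Group Fairness with Prescribed Probabilities in Set Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair versions of set cover ask for a lottery over collections of sets. Duppala et al. [2026] require that each individual be covered with a given probability and that each group always receive its quota. We study the common generalization: each of $\ell$ groups must receive its quota $k_c$ with probability at least $q_c$, at minimum expected cost. This also allows a prescribed lower tail for the coverage of any group.

Let $K=\sum_c k_c$ and $\Lambda=1+\ln(q_{\max}/q_{\min})$. We give a $(1+o(1))\Lambda\ln K$-approximation and show that this product is the exact threshold. For every fixed $q$, it is NP-hard to approximate within $(1-\varepsilon)(1+\ln(1/q))\ln K$ when the probabilities lie in $[q,1]$. For unrestricted probabilities we obtain ratio $O(\log^2K)$, and ratio $\log^{2-\varepsilon}K$ is impossible unless NP has randomized quasi-polynomial algorithms.

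If every individual lies in at most $f$ sets, we obtain ratio $O(f+\log\ell)$. In this case we also prove a domination theorem. From the marginals of any lottery, and at $O(f+\log(1/\delta))$ times its expected cost, we build one that gives every subpopulation every quota with at least the same probability, up to an additive $\delta$.

## 1 Introduction

Many decisions about public services are covering problems. A health agency chooses sites for clinics, each site reaches a known set of residents, and each site has a cost. When the budget does not stretch to everyone, a fixed choice excludes the same people every time. A lottery avoids this, and under repeated deployment its probabilities become long-run frequencies of service.

Duppala, Grammel, He and Srinivasan [2026] ask three things of such a lottery:

1. Each individual is covered with a given probability.
2. Each of $\ell$ groups receives its quota on every draw.
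3. Within classes of similar individuals, the number covered is concentrated.

The first two demands define their problem FairSC-IF, for which they obtain expected cost $f\cdot\mathrm{OPT}+\ell w_{\max}$. Here $f$ is the largest number of sets containing one individual, and $w_{\max}$ is the largest cost. For the third they state a Bernstein-type bound whose exponent is divided by $O(\Delta)$, where $\Delta$ is the largest set size.

All three demands concern the distribution of the number of covered members of a group. A planner may care about other parts of that distribution. A village may need a modest turnout on nine visits out of ten and a large one on at least one visit in ten. Also, a bound in terms of $\Delta$ says little when one site serves thousands of people. We therefore ask:

> If some lottery gives each group a certain coverage distribution, how much more must an efficient algorithm pay to serve every group at least as well?

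The answer depends on the set system. In general, the logarithmic loss of set cover is multiplied by the logarithm of the spread of the probabilities. We prove that this loss is unavoidable under standard complexity assumptions, so the problem is strictly harder to approximate than FairSC-IF. For bounded frequency, arbitrary probabilities admit the same $O(f+\log\ell)$ ratio that is known for quotas that must always hold.

## 2 Preliminaries and Problem Formulation

We are given a ground set $\mathcal P$ of $n$ individuals and subsets $S_1,\dots,S_m$ with costs $w_i\ge0$. The *frequency* $f$ is the largest number of subsets containing one individual. For a collection $C\subseteq[m]$ and a subpopulation $Q\subseteq\mathcal P$, write
$$w(C)=\sum_{i\in C}w_i,\qquad \mathrm{cov}(C)=\bigcup_{i\in C}S_i,\qquad Y_Q(C)=|Q\cap\mathrm{cov}(C)|.$$
A *lottery* is a distribution over collections. Its *marginals* are the numbers $\Pr[i\in C]$.

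**Definition of ChanceSC.** The input also lists $\ell$ *requirements* $(P_c,k_c,q_c)$, where $P_c\subseteq\mathcal P$, $k_c$ is a positive integer and $q_c\in(0,1]$. Groups may overlap or repeat. A collection $C$ *meets* $c$ if $Y_{P_c}(C)\ge k_c$. A lottery is *feasible* if
$$\Pr[C\text{ meets }c]\ge q_c\qquad\text{for all }c\in[\ell].$$
OPT is the least expected cost of a feasible lottery, or $\infty$ if there is none. Our algorithms assume that $[m]$ meets every requirement, which is easy to check. We write
$$K=\sum_c k_c,\qquad \Lambda=1+\ln\frac{q_{\max}}{q_{\min}},$$
and assume $K\ge2$.

**Motivation.** Individual fairness is the case $|P_c|=1$, and group fairness is the case $q_c=1$. Listing one group with all quotas $1,\dots,|P_c|$ asks that its coverage stochastically dominate a given distribution. This expresses any lower-tail bound. We do not constrain upper tails.

**Performance Criteria.** An *$\alpha$-approximation* is a randomized polynomial-time algorithm whose output distribution is a feasible lottery of expected cost at most $\alpha\cdot\mathrm{OPT}$. As usual, we allow exact uniform sampling from $[0,1]$ and evaluation of logarithms.

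For a collection $A$, let $r_c(A)=\max\{0,k_c-Y_{P_c}(A)\}$ be the residual quota. Note that
$$r_c(A)-r_c(A+i)=\min\{r_c(A),\,|(S_i\cap P_c)\setminus\mathrm{cov}(A)|\}.$$
Our relaxation minimizes $w\cdot x$ over $x\ge0$ subject to
$$\sum_i x_i\,\bigl(r_c(A)-r_c(A+i)\bigr)\ \ge\ q_c\,r_c(A)\qquad\forall c\in[\ell],\ A\subseteq[m].\tag{LP}$$

**Lemma 1.** *If a lottery with marginals at most $x$ meets $c$ with probability at least $q_c$, then $x$ satisfies* (LP) *for $c$ and every $A$.*

*Proof.* Suppose $C$ meets $c$, and consider $\sum_{i\in C}(r_c(A)-r_c(A+i))$. Either one term equals $r_c(A)$, or the sum counts every member of $P_c$ covered by $C$ and not by $A$. In both cases the sum is at least $r_c(A)$. For all other $C$ it is nonnegative. Take expectations. ∎

**Fallback collections.** Meeting a single requirement is a partial cover problem. It can be approximated within $h=1+\ln K$ [Wolsey, 1982], and within $\max\{2,f\}$, hence $h=2f$ [Bar-Yehuda, 2001]. For either choice of $h$, let $F_c$ be the resulting collection and put $b_c=w(F_c)$. Every collection that meets $c$ costs at least $b_c/h$, so
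$$q_c\,b_c\le h\cdot\mathrm{OPT}.\tag{1}$$

## 3 Related Work and Contributions

When every $q_c=1$, the greedy algorithm has ratio $1+\ln K$ [Wolsey, 1982]. This is optimal to first order [Feige, 1998, Moshkovitz, 2015, Dinur and Steurer, 2014]. Bera et al. [2014] obtain $O(\log\ell)$ for vertex cover with group quotas and show that this order is necessary. Inamdar and Varadarajan [2018] obtain $O(f+\log\ell)$ for set cover. For a constant number of groups, the logarithmic term can be removed [Bandyapadhyay et al., 2023, Dabas et al., 2025, Bajpai et al., 2025].

Coverage probabilities for individuals were studied for center problems by Harris et al. [2019]. They were combined with sure group quotas by Anegg et al. [2022] and Duppala et al. [2026]. We know of no earlier approximation guarantee for group quotas with intermediate probabilities. Chance-constrained covering in stochastic programming is a different problem, since there the data are random and the solution is fixed.

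### 3.1 Limitations of prior techniques

The relaxation of Duppala et al. records only expected coverage, which does not determine the probability of reaching a quota. Their additive loss also grows with the number of group constraints.

Anegg et al. use duality to merge all individual probabilities into one weighted covering constraint. This works because the dual rewards add up over individuals. A group quota gives an all-or-nothing reward. Maximizing such rewards under a budget contains Densest $k$-Subgraph, even with $f=1$ and groups of size two.

One can instead treat each dyadic range of probabilities separately, which multiplies the ratio by $O(\Lambda)$. The main question is whether this multiplication is necessary.

### 3.2 Our Contributions

**A sharp threshold.** Theorem 1 gives the ratios $(1+o(1))\Lambda\ln K$ and $O(\log^2K)$. Our main result, Theorem 6, gives the corresponding lower bounds.

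| Probabilities | Algorithm | Hardness | Assumption |
|---|---|---|---|
| in $[q,1]$, $q$ fixed | $(1+o(1))\ln(e/q)\ln K$ | $(1-\varepsilon)\ln(e/q)\ln K$ | NP $\not\subseteq$ BPP |
| arbitrary | $O(\log^2K)$ | $\log^{2-\varepsilon}K$ | NP has no randomized quasi-polynomial algorithms |
| arbitrary | $O(\log^2K)$ | $\Omega(\log^2K)$ | Projection Games Conjecture and NP $\not\subseteq$ BPP |

Thus ChanceSC has an essentially log-squared threshold, as does Group Steiner Tree on trees [Halperin and Krauthgamer, 2003].

**Bounded frequency.** Theorem 2 competes with a given lottery on all $2^n$ subpopulations and all quotas at once. It loses an additive $\delta$ in probability and a factor $O(f+\log(1/\delta))$ in expected cost, with no dependence on $\Delta$. Theorem 3 gives ratio $O(f+\log\ell)$ with no loss in probability.

**Sources of the techniques.** The inequalities (LP) are those of Wolsey [1982] and Carr et al. [2000], scaled by a success probability as in Bansal et al. [2010]. Lemma 3 adapts an argument of Calinescu et al. [2007], also used for covering by Gupta and Levin [2020]. Buying large coordinates and sampling the rest follows Bera et al. and Inamdar and Varadarajan.

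The reduction builds on the gadgets of Lund and Yannakakis [1994] and Feige [1998]. Randomizing an honest proof is familiar from the hardness of coloring [Lund and Yannakakis, 1994, Feige and Kilian, 1998]. The new step is to restrict the gadgets to pseudorandom windows of every density, so that each scale of probability imposes its own cost.

## 4 Algorithmic Results

The rounding draws one random scale and uses it for all requirements. To describe it, we associate an *arrival process* with $x\ge0$. Set $i$ arrives at an independent exponential time of rate $x_i$, and $R_t$ is the collection that has arrived by time $t$. Buying each set independently with probability $\min\{1,tx_i\}$ yields a collection that can be coupled to contain $R_t$.

Call $A$ *violating* for $c$ if $x$ fails (LP) at $(c,A)$. Let $\eta_c(x)$ be the probability that the arrival process ever visits a collection that is violating for $c$. Take $h=1+\ln K$ and $\tau=\ln(Kh)$.

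**ScaleRound Algorithm.**

1. Find $x$ with $w\cdot x\le(1+1/K)\mathrm{OPT}$ and $\mathbb E\sum_c\eta_c(x)\le2/h$, using Lemma 2 below.
2. Draw $\theta$ uniformly from $[0,1]$. If $\theta>q_{\max}$, return $\emptyset$.
3. Buy each set $i$ independently with probability $\min\{1,\ \tau x_i/\max(\theta,q_{\min})\}$.
4. For each requirement $c$ with $q_c\ge\theta$ that Step 3 left unmet, buy $F_c$.

### 4.1 Correctness and Fairness Guarantees

Requirement $c$ is met whenever $\theta\le q_c$. The output is therefore a feasible lottery, whatever Step 1 returns. In particular, requirements with $q_c=1$ hold on every draw.

Step 1 does not need to solve (LP) in full. A *test* is a polynomial-time procedure that either accepts a point or returns an inequality of (LP) that the point violates.

**Lemma 2.** *For any test, possibly randomized, we can find in polynomial time an accepted $x\ge0$ with $w\cdot x\le(1+1/K)\mathrm{OPT}$. For a suitable test, the result also satisfies $\mathbb E\sum_c\eta_c(x)\le2/h$.*

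This is a standard use of the ellipsoid method. The proof is in Appendix A.

### 4.2 Analysis of ScaleRound

**Lemma 3.** *For every $c$ and $t\ge0$,*
$$\Pr[R_t\text{ does not meet }c]\le k_ce^{-q_ct}+\eta_c(x).$$

*Proof.* Let $Z_t=r_c(R_t)$ until the process first visits a violating collection, and let $Z_t=0$ from then on. While the process is at $A$ and has seen no violating collection, $Z_t$ decreases at expected rate at least
$$\sum_ix_i\bigl(r_c(A)-r_c(A+i)\bigr)\ge q_cZ_t.$$
The process has finitely many states, so $\frac{d}{dt}\mathbb EZ_t\le-q_c\mathbb EZ_t$. Hence $\mathbb EZ_t\le k_ce^{-q_ct}$. If $R_t$ does not meet $c$, then either $Z_t\ge1$ or a violating collection was visited. ∎

The next lemma shows that only a polynomial spread of probabilities matters. It holds for either choice of $h$, and its proof is in Appendix A.

**Lemma 4.** *Suppose we have an $\alpha$-approximation for every subfamily of the requirements in which $q_{\max}/q_{\min}\le(2h\ell)^2$. Then we have a $(4\alpha+2)$-approximation for the whole instance.*

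**Theorem 1.** *ScaleRound has approximation ratio at most*
$$\Lambda\,\bigl(\ln K+\ln\ln(eK)+4\bigr).$$
*Moreover, ChanceSC has an $O(\log^2K)$-approximation for arbitrary probabilities.*

*Proof.* The expected cost of Step 3 is at most
$$\tau\,(w\cdot x)\int_0^{q_{\max}}\frac{d\theta}{\max(\theta,q_{\min})}=\tau\Lambda\,(w\cdot x)\le(\tau+1)\Lambda\cdot\mathrm{OPT},$$
where we used $\tau\le2\ln K\le K$.

Given $\theta\le q_c$, the collection bought in Step 3 contains a copy of $R_{\tau/q_c}$. By Lemma 3 and (1), the expected cost of Step 4 is at most
$$\sum_cq_cb_c\bigl(k_ce^{-\tau}+\mathbb E\eta_c(x)\bigr)\le h\cdot\mathrm{OPT}\cdot\Bigl(\frac1h+\frac2h\Bigr)=3\,\mathrm{OPT}.$$
Since $\Lambda\ge1$, the first claim follows. For the second, apply Lemma 4. As $\ell\le K$, every subfamily it uses has $\Lambda=O(\log K)$. ∎

**Comparison with FairSC-IF.** That special case has an $O(\log K)$-approximation, however small its probabilities are. For the individuals with $q_c\le1/2$, solve the inequalities with $A=\emptyset$ and buy each set independently with probability $\min\{1,2x_i\}$. Such an individual is covered with probability at least $1-e^{-2q_c}\ge q_c$. The remaining requirements have $\Lambda\le1+\ln2$, so Theorem 1 handles them. Section 6 shows that no such shortcut exists for general groups.

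## 5 Guarantees for Sparse Set Families

With bounded frequency, one inequality per requirement suffices, and the factor $k_c$ in Lemma 3 disappears. We call $x$ *adequate* for $c$ if it satisfies (LP) at $(c,A_c)$, where
$$A_c=\{i:\ x_i\ge q_c/(2f)\}.$$

**Lemma 5.** *If $x$ is adequate for $c$, then $A_c\cup R_t$ fails to meet $c$ with probability at most $e^{1-q_ct/4}$.*

*Proof.* Put $r=r_c(A_c)$, which we may assume is positive, and $P'=P_c\setminus\mathrm{cov}(A_c)$. An individual $j\in P'$ lies in at most $f$ sets, none of them in $A_c$. Hence $\sum_{i:j\in S_i}x_i\le q_c/2$.

Let $D=P'\cap\mathrm{cov}(R_t)$. Define $Z_t=e^{-|D|/r}$ if $|D|<r$, and $Z_t=0$ otherwise. When $|D|<r$, put
$$y_i=\min\{1,\ |(S_i\cap P')\setminus D|/r\}.$$
Adequacy gives
$$\sum_ix_iy_i\ \ge\ \frac1r\sum_ix_i\min\{r,|S_i\cap P'|\}-\frac1r\sum_ix_i|S_i\cap D|\ \ge\ q_c-\frac{|D|}{r}\cdot\frac{q_c}2\ \ge\ \frac{q_c}2.$$
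Sets that have already arrived have $y_i=0$. The arrival of any other set $i$ lowers $Z_t$ by at least $(1-e^{-y_i})Z_t\ge y_iZ_t/2$. Thus $\frac d{dt}\mathbb EZ_t\le-\frac{q_c}4\mathbb EZ_t$, and $\mathbb EZ_t\le e^{-q_ct/4}$. Failure implies $Z_t\ge1/e$, so Markov's inequality completes the proof. ∎

**SparseRound Algorithm.** The parameters are $x$, a range $0<q_-\le q_+\le1$, and $\delta\in(0,1/2]$.

1. Draw $\theta$ uniformly from $[0,1]$. If $\theta>2q_+$, return $\emptyset$.
2. Buy every set with $x_i\ge\theta/(4f)$.
3. Also buy each set independently with probability $\min\{1,t(\theta)x_i\}$, where
$$t(\theta)=\frac{16}{\max(\theta,q_-)}+8\ln\frac e\delta .$$

This rounding never looks at the groups.

**Lemma 6.** *SparseRound buys set $i$ with probability at most*
$$x_i\Bigl(4f+16\ln\frac{e\min(1,2q_+)}{q_-}+8\ln\frac e\delta\Bigr).$$
*Suppose $x$ is adequate for $c$ and $q_c\in[q_-,q_+]$. Then $c$ is met with probability at least $q_c$ if $q_c\le1/2$, and at least $1-\delta$ if $q_c>1/2$.*

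*Proof.* Step 2 buys $i$ with probability at most $4fx_i$. Integrating $t(\theta)x_i$ over $[0,\min(1,2q_+)]$ gives the other two terms.

If $\theta\le2q_c$, the algorithm passes Step 1 and buys all of $A_c$.

For $q_c\le1/2$, this event has probability $2q_c$, and on it $t(\theta)\ge8/q_c$. By Lemma 5 the conditional failure probability is at most $1/e<1/2$.

For $q_c>1/2$, the event is certain and $q_ct(\theta)/4\ge\ln(e/\delta)$. The failure probability is then at most $\delta$. ∎

**Theorem 2.** *Consider a set system of frequency $f$, a vector $x\in[0,1]^m$ and $\delta\in(0,1/2]$. There is a lottery $\mathcal L$, samplable in polynomial time from $x$, $f$ and $\delta$ alone, with the following guarantees.*

*(i) Its marginals are at most $(4f+24\ln(e/\delta))\,x$.*

*(ii) For every lottery $\mathcal D$ with marginals at most $x$, every $Q\subseteq\mathcal P$ and every positive integer $k$,*
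$$\Pr_{\mathcal L}[Y_Q\ge k]\ \ge\ \Pr_{\mathcal D}[Y_Q\ge k]-\delta .$$

*Proof.* Run SparseRound with $q_-=\delta$ and $q_+=1$. Lemma 6 gives (i). For (ii), let $q=\Pr_{\mathcal D}[Y_Q\ge k]$. There is nothing to prove if $q<\delta$. Otherwise Lemma 1 shows that $x$ is adequate for $(Q,k,q)$. Lemma 6 then gives success probability at least $\min\{q,1-\delta\}\ge q-\delta$. ∎

So any lower-tail bound that $\mathcal D$ has for any subpopulation passes to $\mathcal L$, up to $\delta$. We next turn this into approximation algorithms.

**Theorem 3.** *For set systems of frequency $f$, the following hold.*

*(i) ChanceSC has an $O(f+\log\ell)$-approximation.*

*(ii) If every $q_c$ lies in $[\delta,1-\delta]$, it has an $O(f+\log(1/\delta))$-approximation, for any number of groups.*

*(iii) Suppose that $(q_c)_{c\in[\ell]}$ may be any point of an explicitly given rational polytope $\mathcal Q\subseteq[0,1]^\ell$, and let $\mathrm{OPT}$ be the optimum over all such choices. For $\delta\in(0,1/2]$, we can find in polynomial time a point $q\in\mathcal Q$ and a lottery that meets each $c$ with probability at least $q_c-\delta$. Its expected cost is $O(f+\log(1/\delta))\cdot\mathrm{OPT}$.*

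*Proof.* Apply Lemma 2 with the test that checks adequacy for every $c$. This gives an adequate $x$ with $w\cdot x\le2\,\mathrm{OPT}$. Lemma 6 with $q_-=\delta$ and $q_+=1$ proves (ii).

For (iii), the inequalities (LP) are linear in $(x,q)$ jointly. The proof of Lemma 2 covers this case and returns a pair with $q\in\mathcal Q$ and $x$ adequate. Round as in (ii).

For (i), take $h=2f$. By Lemma 4, we may restrict to a subfamily with $q_{\max}/q_{\min}\le(2h\ell)^2$, and we compute $x$ for that subfamily. Run SparseRound with $q_-=q_{\min}$, $q_+=q_{\max}$ and $\delta=1/(2h\ell)$. Its expected cost is $O(f+\log\ell)\cdot\mathrm{OPT}$.

Then buy $F_c$ for every unmet $c$ with $q_c>1/2$. The result is feasible by Lemma 6. By (1), the extra expected cost is at most $\ell\delta\cdot2h\cdot\mathrm{OPT}=\mathrm{OPT}$. ∎

Part (iii) covers expected-utility criteria. For any nondecreasing $\psi:\{0,\dots,|Q|\}\to[0,1]$,
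$$\mathbb E\psi(Y_Q)=\psi(0)+\sum_{k\ge1}\bigl(\psi(k)-\psi(k-1)\bigr)\Pr[Y_Q\ge k].$$
Lower bounds on such utilities can therefore be met up to an additive $\delta$, even when $\psi$ is not concave.

**Tightness.** For fixed $f$ and $\delta$, both terms in (ii) are needed unless NP $\subseteq$ BPP. The single requirement $(\mathcal P,n,1/2)$ encodes set cover of frequency $f$. For $f\ge3$ this is NP-hard to approximate within $f-1-\varepsilon$ [Dinur et al., 2005].

For the other term, let $\delta<1/3$ and take a set cover instance with $\nu$ elements. Replace each element by a group that has one private individual in each set containing the element. Give the group quota 1 and probability $1-\delta$. The frequency is now 1.

By Markov's inequality, with probability at least $1/3$ an $\alpha$-approximation misses at most a $3\delta$ fraction of the groups and pays at most $3\alpha$ times the cheapest cover. Among many draws that miss so few groups, keep the cheapest, and repeat on the missed elements. This approximates set cover within $3\alpha\bigl(1+\ln\nu/\ln\frac1{3\delta}\bigr)$. Hence $\alpha\ge\frac13\ln\frac1{3\delta}$ by Dinur and Steurer [2014].

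## 6 Hardness for General Set Families

We now show that the product in Theorem 1 cannot be improved. In the YES case of our reduction, one lottery of cost 1 serves the requirements of all probabilities. In the NO case, the requirements of probability $y$ force a local cost of about $(\ln n)/y$ with probability about $y$. Integrating over $y$ gives the bound.

A *Label Cover* instance is a bipartite multigraph with edge set $E$ and no isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\sigma$ gives left vertices labels in $\Sigma$ and right vertices labels in $\Gamma$. It satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by a labeling, and let $N=|E|+|\Sigma|+|\Gamma|$.

**Theorem 4** (Dinur and Steurer [2014]; Raz [1998] with the PCP theorem).

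*(a) For every fixed $a>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\ln N)^{-a}$.*

*(b) There is $c_0\in(0,1]$ such that, for every $r$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(r)}$ to an instance with $2^r\le N\le n_0^{O(r)}$. The instance has $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le2^{-c_0r}$ otherwise.*

**Theorem 5** (Naor et al. [1995]; see also Feige [1998]). *Fix $\kappa\ge2$. Given a finite set $Z$ and $d\le|Z|$, one can construct a family $\Omega$ of at most*
$$\Bigl(\frac\kappa{\kappa-1}\Bigr)^d d^{O(\log d)}\log|Z|$$
*maps $Z\to[\kappa]$, deterministically and in time polynomial in this bound and $|Z|$, with the following property. For any at most $d$ distinct points of $Z$, each with one forbidden value in $[\kappa]$, some $\omega\in\Omega$ avoids all the forbidden values.*

### 6.1 The Reduction

Fix an integer $\kappa>10$ and put $\epsilon=1/\kappa$. We are given a Label Cover instance, with $N$ large in terms of $\kappa$, and a number $q\in[1/N,1]$. Set
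$$d=\lceil\kappa^3\ln N\rceil,\qquad T=(1-\epsilon)\,d/\kappa,\qquad \rho=\epsilon^3q/T.$$
Choose a prime $p\in[N^2,2N^2]$ and identify $\Gamma$ with a subset of $\mathbb F_p$. Let $Z=\mathbb F_p^2$, and take $\Omega$ from Theorem 5.

**Sets.** There is one set $(u,a,s)$ for each left vertex $u$, label $a\in\Sigma$ and *shift* $s\in\mathbb F_p$. It costs $\deg(u)/|E|$. On an edge $e$ at $u$, it *displays* the point $(\pi_e(a),s)\in Z$, provided $\pi_e(a)$ is defined.

**Windows.** For $\alpha,\beta,\gamma\in\mathbb F_p$ with $\beta\ne0$, and for each integer $j$ with $qp\le j\le p$, define
$$W=\{(g,s)\in Z:\ \alpha g+\beta s+\gamma\in\{0,1,\dots,j-1\}\}.$$
Its *density* is $j/p$. We treat windows with different parameters as different.

**Groups.** There is one group $P_{v,W}$ for each right vertex $v$ and window $W$, and these groups are disjoint. Let $E_v$ be the set of edges at $v$. The individuals of $P_{v,W}$ are the tuples
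$$(e_1,\dots,e_\kappa,\omega)\in E_v^\kappa\times\Omega.$$
Such an individual belongs to a set if, for some $t\in[\kappa]$, the set displays on $e_t$ a point $z\in W$ with $\omega(z)=t$. The requirement is that the whole group be covered with probability at least the density of $W$.

Thus $K=n$, $q_{\max}=1$ and $q_{\min}\ge q$. We have $N\le n\le p^4N^\kappa|\Omega|$, and the construction takes polynomial time. For large $N$,
$$\ln n\ \le\ (\kappa+9)\ln N+\frac d{\kappa-1}+o(d)\ \le\ (1+5\epsilon)\,\frac d\kappa.\tag{2}$$

### 6.2 Analysis of the Reduction

**Lemma 7.** *If $\mathrm{val}=1$, then $\mathrm{OPT}\le1$.*

*Proof.* Let $\sigma$ satisfy all edges. Draw one uniform shift $s$ and buy $(u,\sigma(u),s)$ for every $u$. This costs exactly 1.

Every edge at $v$ then displays the same point $z=(\sigma(v),s)$. If $z\in W$, each individual $(e_1,\dots,e_\kappa,\omega)$ of $P_{v,W}$ is covered through the edge $e_{\omega(z)}$. Since $\beta\ne0$, the probability that $z\in W$ equals the density of $W$. ∎

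For soundness, fix a collection $C$ and introduce the following notation.

- $C_u$ consists of the sets of $C$ at the left vertex $u$.
- $L_e\subseteq Z$ is the set of points that $C$ displays on $e$.
- $\lambda_v$ is the average of $|C_u|$ over the edges $(u,v)\in E_v$.
- $\mu_v(z)$ is the fraction of edges $e\in E_v$ with $z\in L_e$, and $\mu_v(W)=\sum_{z\in W}\mu_v(z)$.

A *random $v$* is the right endpoint of a uniform edge. Then
$$w(C)=\mathbb E_v\lambda_v,\qquad \mu_v(Z)\le\lambda_v.\tag{3}$$
Call $v$ *flat* if $\mu_v(z)\le\rho$ for all $z$.

**Lemma 8.** *If $\mathrm{val}\le(q/\ln N)^4$, then*
$$\Pr_v[\lambda_v\le T/q\text{ and }v\text{ is not flat}]\le\epsilon q.$$

*Proof.* Put $M=T/q$. Label each $v$ by the first coordinate of a point $z_v$ that maximizes $\mu_v$. Label each $u$ by the label of a uniform member of $C_u$. Use arbitrary labels where $\mu_v$ is zero or $C_u$ is empty.

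Suppose $\lambda_v\le M$ and $v$ is not flat. More than a $\rho$ fraction of $E_v$ displays $z_v$. At most a $\rho/2$ fraction has $|C_u|>2M/\rho$. So at least a $\rho/2$ fraction of $E_v$ consists of edges that are each satisfied with probability at least $\rho/(2M)$.

The probability in the statement is therefore at most
$$\frac{4M}{\rho^2}\,\mathrm{val}=\frac{4T^3}{\epsilon^6q^3}\,\mathrm{val}\le\frac{4T^3}{\epsilon^6\ln^4N}\,q.$$
Since $T=O(\ln N)$, this is at most $\epsilon q$ for large $N$. ∎

**Lemma 9.** *If $v$ is flat and $\mu_v(W)\le T$, then $C$ does not cover all of $P_{v,W}$.*

*Proof.* Draw $e_1,\dots,e_\kappa$ independently and uniformly from $E_v$, and consider the lists $L_{e_t}\cap W$. Their expected total size is $\kappa\mu_v(W)\le(1-\epsilon)d$. So the total is at most $d$ with probability at least $\epsilon$.

The probability that two of the lists intersect is at most
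$$\binom\kappa2\sum_{z\in W}\mu_v(z)^2\le\frac{\kappa^2\rho T}2\le\frac\epsilon2.$$
Hence some tuple has disjoint lists of total size at most $d$. By Theorem 5, some $\omega\in\Omega$ has $\omega(z)\ne t$ for every $t$ and every $z\in L_{e_t}\cap W$. The individual $(e_1,\dots,e_\kappa,\omega)$ is uncovered. ∎

**Lemma 10.** *Let $W$ be a uniform window of density $y$. If $v$ is flat and $\lambda_v\le(1-\epsilon)T/y$, then*
$$\Pr_W[\mu_v(W)>T]\le\epsilon q.$$

*Proof.* Consider the values of $\alpha g+\beta s+\gamma$ at two distinct points of $Z$. If the first coordinates differ, the pair of values is uniform on $\mathbb F_p^2$. If they agree, the pair is uniform over pairs of distinct elements. Thus each point lies in $W$ with probability $y$, and the indicators of two distinct points have nonpositive covariance.

By (3) and flatness,
$$\mathbb E\mu_v(W)\le y\lambda_v\le(1-\epsilon)T,\qquad \operatorname{Var}\mu_v(W)\le y\sum_z\mu_v(z)^2\le\rho T.$$
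Chebyshev's inequality bounds the probability by $\rho T/(\epsilon T)^2=\epsilon q/T^2\le\epsilon q$. ∎

**Lemma 11.** *If $\mathrm{val}\le(q/\ln N)^4$, then $\mathrm{OPT}\ge(1-10\epsilon)\ln(e/q)\ln n$.*

*Proof.* Draw $C$ from any feasible lottery, draw a random $v$ independently, and write $\lambda=\lambda_v$. By (3), the expected cost of the lottery is $\mathbb E\lambda$.

Fix a density $y=j/p\ge q$ and draw an independent uniform window $W$ of that density. By feasibility, $P_{v,W}$ is fully covered with probability at least $y$. By Lemma 9, full coverage implies one of the following events:

1. $\lambda>(1-\epsilon)T/y$.
2. $\lambda\le T/q$ and $v$ is not flat.
3. $\lambda\le(1-\epsilon)T/y$, $v$ is flat, and $\mu_v(W)>T$.

By Lemmas 8 and 10, each of the last two has probability at most $\epsilon q\le\epsilon y$. Therefore
$$\Pr[\lambda>(1-\epsilon)T/y]\ge(1-2\epsilon)\,y.$$

Now let $y\in[q,1]$ be any real number. Since $1/p\le\epsilon q$, the density $\lceil py\rceil/p$ lies in $[y,(1+\epsilon)y]$. With $T'=(1-2\epsilon)T$, we obtain
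$$\Pr[\lambda>T'/y]\ge(1-2\epsilon)\,y\qquad\text{for all }y\in[q,1].$$
Integrating the tail gives
$$\mathbb E\lambda\ \ge\ (1-2\epsilon)\Bigl(T'+\int_{T'}^{T'/q}\frac{T'}t\,dt\Bigr)=(1-2\epsilon)^2\,T\ln\frac eq.$$
By (2), $T\ge\frac{1-\epsilon}{1+5\epsilon}\ln n$. Finally, $(1-2\epsilon)^2(1-\epsilon)/(1+5\epsilon)\ge1-10\epsilon$. ∎

We can now prove the main result.

**Theorem 6.** *Fix $\varepsilon>0$. The following hold even when the groups partition $\mathcal P$, every $k_c=|P_c|$, and $q_{\max}=1$, so that $K=n$.*

*(i) Let $q\in(0,1]$ be fixed, or let $q=(\ln n)^{-a}$ for a fixed $a>0$. It is NP-hard to approximate $\mathrm{OPT}$ within*
$$(1-\varepsilon)\Bigl(1+\ln\frac1q\Bigr)\ln n$$
*on instances with $q_{\min}\ge q$.*

*(ii) For unrestricted probabilities, $\mathrm{OPT}$ cannot be approximated within $(\ln n)^{2-\varepsilon}$ in polynomial time unless NP has quasi-polynomial algorithms.*

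*(iii) Suppose that distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le N^{-c}$ is NP-hard for some $c\in(0,1]$, as the Projection Games Conjecture [Moshkovitz, 2015] implies. Then it is NP-hard to approximate $\mathrm{OPT}$ within $c'\ln^2n$ for some $c'>0$.*

*The same bounds apply to algorithms that sample a feasible lottery, with randomized complexity classes in place of deterministic ones.*

*Proof.* Choose $\kappa$ so that $10\epsilon<\varepsilon/2$. Lemmas 7 and 11 give a gap of $(1-10\epsilon)\ln(e/q)\ln n$ whenever the soundness is at most $(q/\ln N)^4$.

(i) For fixed $q$, apply Theorem 4(a) with exponent 5. For $q=(\ln n)^{-a}$, run the reduction with $q'=(\ln N)^{-a}\ge q$ and use exponent $4a+4$. Since $\ln n=\Theta(\ln N)$, we have $\ln(e/q')=(1-o(1))\ln(e/q)$.

(ii) Apply Theorem 4(b) with $r=\lceil(\ln n_0)^b\rceil$ for a large constant $b$, and take $q=2^{-c_0r/5}$. Then $q\ge1/N$, and $2^{-c_0r}\le(q/\ln N)^4$ for large $n_0$. Also $\ln n=O(r^{1+1/b})$. The gap is therefore $\Omega\bigl((\ln n)^{1+b/(b+1)}\bigr)$, and the reduction takes quasi-polynomial time.

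(iii) Take $q=N^{-c/5}$. Then $N^{-c}\le(q/\ln N)^4$ for large $N$, and $\ln(1/q)=\Omega(\ln n)$.

For the last statement, an infeasible instance is recognized directly and is a NO instance. Otherwise, all sets together cost at most $|\Sigma|p$, which is polynomial in $N$. The expected cost of a sampling algorithm can thus be estimated to a small additive constant from polynomially many runs. This decides the gap problem with bounded error. ∎

## A Omitted Proofs from Section 4

*Proof of Lemma 2.* OPT is the value of a linear program with one variable per collection, polynomially many constraints, and entries of polynomial bit length. It is therefore either 0 or at least $2^{-L}$, for a known polynomial $L$ in the input size.

Try the budget $B=0$, and then $B=2^{-L}(1+1/K)^t$ for $t=0,1,\dots$. For each budget, run the ellipsoid method [Grötschel et al., 1988] on the polyhedron given by $x\ge0$, $w\cdot x\le B$ and (LP). Check the first two conditions directly, use the test for (LP), and stop at the first accepted point.

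Every rejection is a correct separation step. A run without acceptance therefore certifies that the polyhedron is empty. By Lemma 1, this cannot happen once $B\ge\mathrm{OPT}$. So we obtain an accepted point of cost at most $(1+1/K)\mathrm{OPT}$ after at most $H$ calls to the test, where $H$ is a fixed polynomial. The same argument applies when $q$ is a variable and the explicit constraints $q\in\mathcal Q$ are added.

For the second claim, the test samples $\lceil\ell h\ln(H\ell h)\rceil$ independent arrival orders. It checks (LP) for every requirement on every prefix of every order, including the empty prefix. It accepts if it finds no violation.

If some $\eta_c(x)>1/(\ell h)$, the test accepts $x$ with probability at most $1/(H\ell h)$. By a union bound, the returned point has some $\eta_c(x)>1/(\ell h)$ with probability at most $1/(\ell h)$. Hence
$$\mathbb E\sum_c\eta_c(x)\le\ell\cdot\frac1{\ell h}+\ell\cdot\frac1{\ell h}=\frac2h.\qquad∎$$

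*Proof of Lemma 4.* Requirements with $b_c=0$ can be met on every draw at no cost. Put $R=2h\ell$, and divide the others into the classes
$$J_t=\{c:\ R^t\le b_c<R^{t+1}\},\qquad t\in\mathbb Z.$$
Write $\mathrm{OPT}_t$ for the optimum of $J_t$ alone. We first show that $\sum_t\mathrm{OPT}_t\le4\,\mathrm{OPT}$.

Given a draw $C$ from an optimal lottery, define
$$C_t=\begin{cases}\emptyset&\text{if }w(C)<R^{t-1},\\ C&\text{if }R^{t-1}\le w(C)<R^{t+2},\\ \bigcup_{c\in J_t}F_c&\text{if }w(C)\ge R^{t+2}.\end{cases}$$
If $C$ meets $c\in J_t$, then $w(C)\ge b_c/h\ge R^{t-1}$, so $C_t$ also meets $c$. Thus the distribution of $C_t$ is feasible for $J_t$.

The second case occurs for at most three values of $t$. In the third case $w(C_t)\le\ell R^{t+1}\le R^{t+2}/2$, and these terms sum to at most $w(C)$. Hence $\sum_tw(C_t)\le4w(C)$, which proves the bound.

Now fix a nonempty class $J_t$, and let $q^*$ be its largest probability. By (1), $\mathrm{OPT}_t\ge q^*R^t/h$. For each $c\in J_t$ with $q_c<q^*/R^2$, buy $F_c$ with probability $q_c$. The total expected cost of these purchases is at most
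$$\ell q^*R^{t-1}\le\mathrm{OPT}_t/2.$$
The other requirements of $J_t$ have $q_{\max}/q_{\min}\le R^2$, so the assumed algorithm serves them at expected cost at most $\alpha\,\mathrm{OPT}_t$.

Return the union of all purchases. It is feasible, because adding sets never causes a requirement to fail. Its expected cost is at most
$$\Bigl(\alpha+\frac12\Bigr)\sum_t\mathrm{OPT}_t\le(4\alpha+2)\,\mathrm{OPT}.\qquad∎$$
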